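\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On Xu's perturbation bounds for the Moore--Penrose inverse of a matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For nonzero complex matrices $A$ and $B$ of the same size, Xu proved two theorems that bound $\|B^{\dagger}-A^{\dagger}\|_{F}$ in terms of the perturbation $B-A$. We give a short, self-contained proof of both. It applies the Pythagorean theorem to $B^{\dagger}-A^{\dagger}$ and to $B-A$ with the same two orthogonal projections, and it uses no singular value decomposition. The second theorem is obtained as a consequence of the first. The same argument extends its equal-rank estimate to arbitrary nonzero ranks, with one additional explicit term.
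\end{abstract}

\section{Introduction}

We write $\mathbb{C}^{m\times n}$ for the space of complex $m\times n$ matrices and $\mathbb{C}^{m\times n}_{r}$ for its subset of matrices of rank $r$. The conjugate transpose of $M$ is $M^{\ast}$, its spectral norm is $\|M\|_{2}$, and its Frobenius norm is $\|M\|_{F}$.

Every $M\in\mathbb{C}^{m\times n}$ has exactly one Moore--Penrose inverse $M^{\dagger}\in\mathbb{C}^{n\times m}$, characterized by~\cite{Penrose1955}
\[
MM^{\dagger}M=M,\quad M^{\dagger}MM^{\dagger}=M^{\dagger},\quad (MM^{\dagger})^{\ast}=MM^{\dagger},\quad (M^{\dagger}M)^{\ast}=M^{\dagger}M.
\]
Thus $MM^{\dagger}$ and $M^{\dagger}M$ are orthogonal projections, and the trace of each is the rank of $M$. Since $M^{\dagger}$ gives the minimum norm solutions of least squares problems, its sensitivity to changes in $M$ has long been studied; see the survey~\cite{Stewart1977}.

Throughout, $A\in\mathbb{C}^{m\times n}_{r}$ and $B\in\mathbb{C}^{m\times n}_{s}$ with $r,s\geq1$, as in~\cite{Xu}, and
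\[
E:=B-A,\qquad a:=\|A^{\dagger}\|_{2},\qquad b:=\|B^{\dagger}\|_{2}.
\]
Meng and Zheng~\cite{Meng2010} removed a factor $\sqrt{2}$ from estimates of Wedin~\cite{Wedin1973} and obtained
\begin{align}
\|B^{\dagger}-A^{\dagger}\|_{F}&\leq\max\{a^{2},b^{2}\}\|E\|_{F},\label{MZ1}\\
\|B^{\dagger}-A^{\dagger}\|_{F}&\leq ab\,\|E\|_{F}\qquad\text{if } s=r.\label{MZ2}
\end{align}
Li et al.~\cite{Li2018} refined~\eqref{MZ1}. Xu~\cite[Theorems~3.2 and~3.3]{Xu} then sharpened these results by three estimates of the form
\[
\|B^{\dagger}-A^{\dagger}\|_{F}^{2}\leq\min\big\{\xi_{1}+\|B^{\dagger}EA^{\dagger}\|_{F}^{2},\ \xi_{2}+\|A^{\dagger}EB^{\dagger}\|_{F}^{2}\big\}.
\]
Here $\xi_{i}$ is one of the quantities $\alpha_{i}$, $\delta_{i}$, $\varepsilon_{i}$ written out in Theorems~\ref{thm1} and~\ref{thm2} below, and the choice $\varepsilon_{i}$ requires $s=r$. Some rank condition is needed for bounds of the type~\eqref{MZ2}. For Xu's test pair
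\begin{equation}\label{ex}
A=\diag(1,0),\qquad B=\diag\Big(\frac{1}{1+2\tau},\tau\Big),\qquad 0<\tau<\frac12,
\end{equation}
we have $a^{2}b^{2}\|E\|_{F}^{2}<5$, whereas $\|B^{\dagger}-A^{\dagger}\|_{F}^{2}=4\tau^{2}+\tau^{-2}$ is unbounded.

The proof in~\cite{Xu}, which is the only one we know of, starts from the singular value decompositions (SVDs) of $A$ and $B$. It evaluates ten block matrices, estimates $\|E\|_{F}^{2}$ from below in four ways, and imports a lemma from~\cite{Chen2016} for the case $s=r$. We use instead the two projections $AA^{\dagger}$ and $B^{\dagger}B$, and a single lower estimate of $\|E\|_{F}^{2}$. The main saving is that the three bounds need not be proved separately. Both $\alpha_{1}$ and $\alpha_{2}$ are linear in the same two numbers, and this yields
\[
\alpha_{i}\leq\delta_{i}\qquad\text{and}\qquad\alpha_{i}\leq\varepsilon_{i}+(s-r)(b^{2}-a^{2})\qquad(i=1,2).
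\]
So the first bound implies the other two, and equal ranks require no separate argument.

The ingredients have earlier sources, although we prove all of them here. Identity~\eqref{idD} is the norm form of Wedin's decomposition of $B^{\dagger}-A^{\dagger}$ \cite[Theorem~2.1]{Wedin1973}; see also~\cite{Stewart1977}. In SVD coordinates, Lemma~\ref{lem1} corresponds to~\cite[(2.4a) and (3.11)]{Xu}, and the first inequality in~\eqref{key} is~\cite[(3.45)]{XuProj}. Lemma~\ref{lem2} is a standard trace computation whose case $s=r$ is~\cite[Lemma~2.2]{Chen2016}. Our contribution is the short route through these facts and the comparison of the three bounds.

Section~\ref{sec:pre} contains two elementary lemmas. Section~\ref{sec:main} proves Xu's two theorems and their corollaries. It ends with a remark on the separate singular value estimate~\cite[Theorem~3.1]{Xu}, which needs a correction when $s\neq r$.

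\section{Preliminaries}\label{sec:pre}

For an orthogonal projection $\Pi$, put $\Pi^{\perp}:=I-\Pi$. We use the Pythagorean theorem in the forms
\begin{equation}\label{pyth}
\|M\|_{F}^{2}=\|\Pi M\|_{F}^{2}+\|\Pi^{\perp}M\|_{F}^{2},\qquad
\|M\|_{F}^{2}=\|M\Pi\|_{F}^{2}+\|M\Pi^{\perp}\|_{F}^{2},
\end{equation}
and the standard inequalities
\begin{equation}\label{prod}
\|MN\|_{F}\leq\|M\|_{2}\|N\|_{F},\qquad \|MN\|_{F}\leq\|M\|_{F}\|N\|_{2}.
\end{equation}
Let $P:=AA^{\dagger}$ and $Q:=B^{\dagger}B$. The Penrose equations give
\begin{equation}\label{zero}
P^{\perp}A=0,\qquad A^{\dagger}P^{\perp}=0,\qquad BQ^{\perp}=0,\qquad Q^{\perp}B^{\dagger}=0.
\end{equation}
These two projections split both $B^{\dagger}-A^{\dagger}$ and $E$.

\begin{lemma}\label{lem1}
We have
\begin{subequations}
\begin{align}
\|B^{\dagger}-A^{\dagger}\|_{F}^{2}&=\|B^{\dagger}EA^{\dagger}\|_{F}^{2}+\|B^{\dagger}P^{\perp}\|_{F}^{2}+\|Q^{\perp}A^{\dagger}\|_{F}^{2},\label{idD}\\
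\|E\|_{F}^{2}&=\|PEQ\|_{F}^{2}+\|P^{\perp}B\|_{F}^{2}+\|AQ^{\perp}\|_{F}^{2}.\label{idE}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
Put $D:=B^{\dagger}-A^{\dagger}$. Apply~\eqref{pyth}, first with $P$ and then with $Q$, to
\[
D=QDP+DP^{\perp}+Q^{\perp}DP,\qquad E=PEQ+P^{\perp}E+PEQ^{\perp}.
\]
By~\eqref{zero}, the three terms of $D$ are $B^{\dagger}P-QA^{\dagger}=-B^{\dagger}EA^{\dagger}$, $B^{\dagger}P^{\perp}$, and $-Q^{\perp}A^{\dagger}$. The last two terms of $E$ are $P^{\perp}B$ and $-AQ^{\perp}$.
\end{proof}

The two identities will be linked by the numbers
\begin{equation}\label{pq}
p:=\|P^{\perp}BB^{\dagger}\|_{F}^{2},\qquad q:=\|A^{\dagger}AQ^{\perp}\|_{F}^{2}.
\end{equation}

\begin{lemma}\label{lem2}
Interchanging $A$ and $B$ turns $p$ into $p+r-s$ and $q$ into $q+s-r$.
\end{lemma}

\begin{proof}
Since $\|M\|_{F}^{2}=\tr(M^{\ast}M)$, we have $p=s-\tr(AA^{\dagger}BB^{\dagger})$ and $q=r-\tr(A^{\dagger}AB^{\dagger}B)$. Both traces are symmetric in $A$ and $B$.
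\end{proof}

\section{Main results}\label{sec:main}

In the statements below, interchanging $A$ and $B$ exchanges the subscripts $1$ and $2$. It also exchanges $\|B^{\dagger}EA^{\dagger}\|_{F}$ with $\|A^{\dagger}EB^{\dagger}\|_{F}$ and leaves $(s-r)(b^{2}-a^{2})$ unchanged. Each inequality therefore has to be checked for one subscript only. We begin with~\cite[Theorem~3.2]{Xu}.

\begin{theorem}\label{thm1}
Let $A\in\mathbb{C}^{m\times n}_{r}$ and $B\in\mathbb{C}^{m\times n}_{s}$ with $r,s\geq1$. Then
\begin{equation}\label{alpha}
\|B^{\dagger}-A^{\dagger}\|_{F}^{2}\leq\min\big\{\alpha_{1}+\|B^{\dagger}EA^{\dagger}\|_{F}^{2},\ \alpha_{2}+\|A^{\dagger}EB^{\dagger}\|_{F}^{2}\big\},
\end{equation}
where
\begin{align*}
\alpha_{1}&:=a^{2}\big(\|A^{\dagger}E\|_{F}^{2}-\|A^{\dagger}EB^{\dagger}B\|_{F}^{2}\big)+b^{2}\big(\|EB^{\dagger}\|_{F}^{2}-\|AA^{\dagger}EB^{\dagger}\|_{F}^{2}\big),\\
\alpha_{2}&:=a^{2}\big(\|EA^{\dagger}\|_{F}^{2}-\|BB^{\dagger}EA^{\dagger}\|_{F}^{2}\big)+b^{2}\big(\|B^{\dagger}E\|_{F}^{2}-\|B^{\dagger}EA^{\dagger}A\|_{F}^{2}\big).
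\end{align*}
\end{theorem}

\begin{proof}
By~\eqref{pyth} and~\eqref{zero},
\begin{equation}\label{a1}
\alpha_{1}=a^{2}\|A^{\dagger}EQ^{\perp}\|_{F}^{2}+b^{2}\|P^{\perp}EB^{\dagger}\|_{F}^{2}=a^{2}q+b^{2}p.
\end{equation}
Since $B^{\dagger}P^{\perp}=B^{\dagger}(P^{\perp}BB^{\dagger})^{\ast}$ and $Q^{\perp}A^{\dagger}=(A^{\dagger}AQ^{\perp})^{\ast}A^{\dagger}$, \eqref{prod} shows that the last two terms of~\eqref{idD} are at most $b^{2}p$ and $a^{2}q$.
\end{proof}

The next theorem contains~\cite[Theorem~3.3]{Xu}, which consists of~\eqref{delta} and the case $s=r$ of~\eqref{eps}.

\begin{theorem}\label{thm2}
Let $A\in\mathbb{C}^{m\times n}_{r}$ and $B\in\mathbb{C}^{m\times n}_{s}$ with $r,s\geq1$. Then
\begin{align}
\|B^{\dagger}-A^{\dagger}\|_{F}^{2}&\leq\min\big\{\delta_{1}+\|B^{\dagger}EA^{\dagger}\|_{F}^{2},\ \delta_{2}+\|A^{\dagger}EB^{\dagger}\|_{F}^{2}\big\},\label{delta}\\
\|B^{\dagger}-A^{\dagger}\|_{F}^{2}&\leq\min\big\{\varepsilon_{1}+\|B^{\dagger}EA^{\dagger}\|_{F}^{2},\ \varepsilon_{2}+\|A^{\dagger}EB^{\dagger}\|_{F}^{2}\big\}+(s-r)(b^{2}-a^{2}),\label{eps}
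\end{align}
where $\delta_{i}:=\max\{a^{4},b^{4}\}\,\eta_{i}$, $\varepsilon_{1}:=a^{2}b^{2}\eta_{2}$, $\varepsilon_{2}:=a^{2}b^{2}\eta_{1}$, and
\begin{align*}
\eta_{1}&:=\|E\|_{F}^{2}-\max\bigg\{\frac{\|AA^{\dagger}EB^{\dagger}\|_{F}^{2}}{b^{2}},\frac{\|A^{\dagger}EB^{\dagger}B\|_{F}^{2}}{a^{2}}\bigg\},\\
\eta_{2}&:=\|E\|_{F}^{2}-\max\bigg\{\frac{\|BB^{\dagger}EA^{\dagger}\|_{F}^{2}}{a^{2}},\frac{\|B^{\dagger}EA^{\dagger}A\|_{F}^{2}}{b^{2}}\bigg\}.
\end{align*}
\end{theorem}

\begin{proof}
By~\eqref{prod}, $p\leq b^{2}\|P^{\perp}B\|_{F}^{2}$ and $q\leq a^{2}\|AQ^{\perp}\|_{F}^{2}$. Hence~\eqref{idE} gives
\begin{equation}\label{key}
\frac{p}{b^{2}}+\frac{q}{a^{2}}\leq\|E\|_{F}^{2}-\|PEQ\|_{F}^{2}\leq\eta_{1},
\end{equation}
where the last step applies~\eqref{prod} to $AA^{\dagger}EB^{\dagger}=(PEQ)B^{\dagger}$ and $A^{\dagger}EB^{\dagger}B=A^{\dagger}(PEQ)$. From~\eqref{a1}, Lemma~\ref{lem2}, and~\eqref{key},
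\begin{align*}
\alpha_{1}&=b^{2}p+a^{2}q\leq\max\{a^{4},b^{4}\}\,\eta_{1}=\delta_{1},\\
\alpha_{2}&=a^{2}(p+r-s)+b^{2}(q+s-r)\leq a^{2}b^{2}\eta_{1}+(s-r)(b^{2}-a^{2})=\varepsilon_{2}+(s-r)(b^{2}-a^{2}).
\end{align*}
Insert these inequalities and their interchanged versions into~\eqref{alpha}.
\end{proof}

This completes the proof of both theorems. For completeness we also derive~\cite[Corollaries~3.1 and~3.2]{Xu}.

\begin{corollary}
The estimate~\eqref{alpha} remains valid with $\alpha_{i}$ replaced by $\beta_{i}$ or by $\gamma_{i}$, where
\begin{align*}
\beta_{1}&:=a^{4}\big(\|E\|_{F}^{2}-\|EB^{\dagger}B\|_{F}^{2}\big)+b^{4}\big(\|E\|_{F}^{2}-\|AA^{\dagger}E\|_{F}^{2}\big),\\
\gamma_{1}&:=a^{2}\bigg(\|A^{\dagger}E\|_{F}^{2}-\frac{\|A^{\dagger}EB^{\dagger}\|_{F}^{2}}{b^{2}}\bigg)+b^{2}\bigg(\|EB^{\dagger}\|_{F}^{2}-\frac{\|A^{\dagger}EB^{\dagger}\|_{F}^{2}}{a^{2}}\bigg),
\end{align*}
and $\beta_{2}$, $\gamma_{2}$ are obtained by interchanging $A$ and $B$.
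\end{corollary}

\begin{proof}
By~\eqref{a1}, \eqref{prod}, and~\eqref{pyth}, $\alpha_{1}\leq a^{4}\|EQ^{\perp}\|_{F}^{2}+b^{4}\|P^{\perp}E\|_{F}^{2}=\beta_{1}$. Also, \eqref{prod} gives $\|A^{\dagger}EB^{\dagger}\|_{F}\leq b\|A^{\dagger}EB^{\dagger}B\|_{F}$ and $\|A^{\dagger}EB^{\dagger}\|_{F}\leq a\|AA^{\dagger}EB^{\dagger}\|_{F}$, so $\alpha_{1}\leq\gamma_{1}$.
\end{proof}

\begin{remark}
The inequality $\|A^{\dagger}EB^{\dagger}\|_{F}\leq a\|AA^{\dagger}EB^{\dagger}\|_{F}$ also gives $\varepsilon_{2}+\|A^{\dagger}EB^{\dagger}\|_{F}^{2}\leq a^{2}b^{2}\|E\|_{F}^{2}$. Thus~\eqref{eps} extends~\eqref{MZ2} to all ranks $r,s\geq1$:
\[
\|B^{\dagger}-A^{\dagger}\|_{F}^{2}\leq a^{2}b^{2}\|E\|_{F}^{2}+(s-r)(b^{2}-a^{2}).
\]
\end{remark}

\begin{remark}
For the pair~\eqref{ex}, we have $a=1$, $b=\tau^{-1}$, $s-r=1$, $\eta_{1}=\eta_{2}=\tau^{2}$, and $\|B^{\dagger}EA^{\dagger}\|_{F}^{2}=\|A^{\dagger}EB^{\dagger}\|_{F}^{2}=4\tau^{2}$. The right-hand side of~\eqref{eps} is $1+4\tau^{2}+(\tau^{-2}-1)$, which is the exact value. The additional term in~\eqref{eps} therefore cannot be multiplied by any constant smaller than $1$.
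\end{remark}

\begin{remark}
A further estimate, \cite[Theorem~3.1]{Xu}, involves only the positive singular values $\sigma_{1}\geq\cdots\geq\sigma_{r}$ of $A$ and $\widetilde{\sigma}_{1}\geq\cdots\geq\widetilde{\sigma}_{s}$ of $B$. It is independent of the results above. For $s\leq r$ it asserts that $\|B^{\dagger}-A^{\dagger}\|_{F}^{2}$ lies between the two numbers
\[
\sum_{i=1}^{s}\big(\sigma_{i}^{-1}\mp\widetilde{\sigma}_{i}^{-1}\big)^{2}+\sum_{i=s+1}^{r}\sigma_{i}^{-2}.
\]
Both bounds can fail when the ranks differ. For $A=\diag(1,\frac12)$ and $B=\diag(0,\pm\frac12)$ they equal $5$ and $13$, while the true values are $1$ and $17$.

The remedy is to order the singular values after inversion. Let $\lambda_{1}\geq\cdots\geq\lambda_{t}$ and $\mu_{1}\geq\cdots\geq\mu_{t}$, with $t=\min\{m,n\}$, be the singular values of $A^{\dagger}$ and $B^{\dagger}$, zeros included. Von Neumann's trace inequality~\cite{Neumann1937} states that $|\tr(A^{\dagger}(B^{\dagger})^{\ast})|\leq\sum_{i}\lambda_{i}\mu_{i}$. Expanding the square, as in~\cite{Xu}, gives
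\[
\sum_{i=1}^{t}(\lambda_{i}-\mu_{i})^{2}\leq\|B^{\dagger}-A^{\dagger}\|_{F}^{2}\leq\sum_{i=1}^{t}(\lambda_{i}+\mu_{i})^{2}.
\]
For $s=r$ this agrees with the statement in~\cite{Xu}.
\end{remark}

\end{document}
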